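# Learning Nash Equilibria in Stochastic Games Requires Experience Replay

Claude

*Autonomous unpublished manuscript*

## Abstract

Q-learning uses each observation once and keeps only its current Q-function. Hu and Wellman proposed learning stationary Nash equilibria of general-sum stochastic games in this way, and noted that large games would call for a compact representation. We prove that no efficient method can do both. We consider two-player turn-based games with known rewards, discount factor 1/2, and Q-functions that are exactly linear in $d$ known features. In zero-sum games, Q-learning finds an $\epsilon$-equilibrium from $\tilde O(d/\epsilon^2)$ samples without storing any. In general-sum games, $\tilde O(d^2/\epsilon^2)$ samples suffice if all are stored. We show that, for polynomially small $\epsilon$, a learner that can replay only its last $c/(d^3\epsilon^2)$ samples needs $2^{\Omega(d)}$ samples or $2^{\Omega(d)}$ bits of other memory. A second construction gives a lower bound of $2^{\Omega(\sqrt d)}$ samples in games whose states and actions have descriptions of polynomial length. Both bounds are unconditional and allow unlimited computation.

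## 1 Introduction

An agent that learns in an unknown environment must decide what to keep from its experience. In *model-based learning*, it keeps a description of the transitions it has seen. In *model-free learning*, it uses each transition to adjust a value function and then discards it. *Experience replay* [15] lies between the two: recent transitions stay in a buffer and are used repeatedly. The distinction is one of memory, and Strehl et al. [24] define it that way.

A single agent can afford to discard its experience, because its Bellman operator is a contraction. So can two agents with opposite or identical interests [16]. Efficient algorithms for zero-sum games are known both with small memory [14] and with features [11].

Hu and Wellman [10] extended Q-learning to general-sum stochastic games. Their aim was to reach a stationary Nash equilibrium without learning the transition probabilities. They observed that the Q-tables grow exponentially with the number of agents, so that a compact representation would be needed. They also asked how far the restrictions in their convergence theorem could be relaxed.

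Later work found several obstacles. Bowling [4] showed that the proof needs stronger restrictions. Zinkevich, Greenwald and Littman [26] showed that Q-values alone need not determine a stationary equilibrium, which leaves open learners that keep a policy or other statistics as well. Computing a stationary equilibrium is PPAD-hard [6, 12], even with a single controller [8]. That obstacle is conditional and concerns computation, so it affects learners with and without a model alike. Exponential sample bounds are known when exponentially many payoffs must be queried [1, 22], and these also hold regardless of memory. None of these results says whether the agents lose anything by discarding their experience.

We show that they can lose exponentially much. We give the learner an exact linear representation of dimension $d$, the reward functions, a simulator, and unlimited computation. A buffer of $\tilde O(d^2/\epsilon^2)$ samples is then enough for every turn-based game. With a buffer of $c/(d^3\epsilon^2)$ samples, every learner needs exponentially many samples or exponentially many bits of parameters. This determines the necessary buffer size up to a factor polynomial in $d$. No choice of learning rates, equilibrium selection, exploration or auxiliary statistics avoids the bound. The games in this first result have very large states, so we also construct games of polynomial description in which an exponential gap remains.

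Our work is closely related to the study of learning with limited memory or communication, begun by Shamir [20], Steinhardt, Valiant and Wager [23], and Raz [19]. Those papers concern estimation and prediction. Sun et al. [25] separate model-based from model-free learning for a single agent, by restricting what the model-free learner sees of a state. Our learner sees everything, and the separation disappears when the players' interests are opposite or identical. We credit the techniques we borrow where they are used.

## 2 Single-Agent Learning with a Compact Q-Function

We use a standard linear model, closely related to soft state aggregation [21, 11]. The discount factor is $1/2$ throughout, and $\|\cdot\|$ is the maximum norm.

**Definition 1** *A linear decision process of dimension $d$ has a finite state space $S$, finite action sets $A(s)$, rewards $r(s,a)\in[-1,1]$, and transition probabilities*
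$$p(\cdot\mid s,a)=\sum_{j=1}^d\phi_j(s,a)\,\mu_j .$$
*Here $\phi(s,a)$ is a probability vector and $\mu_1,\dots,\mu_d$ are distributions on $S$. Only the $\mu_j$ are unknown.*

For $V:S\to\mathbb R$, let $\mu V\in\mathbb R^d$ be the vector of its expectations under the $\mu_j$. For $w\in\mathbb R^d$, put
$$Q_w(s,a)=r(s,a)+\tfrac12\,\phi(s,a)\cdot w. \tag{1}$$
The Q-function with continuation values $V$ is $Q_{\mu V}$. Thus $d$ numbers replace the Q-table without loss.

Let $V_w(s)=\max_aQ_w(s,a)$. The map $w\mapsto\mu V_w$ is a contraction of $[-2,2]^d$ with modulus $1/2$. Phased Q-learning [13] repeatedly replaces $w$ by an estimate of $\mu V_w$, formed from fresh samples and accurate to within $\alpha$. After $O(\log(1/\alpha))$ phases, $w$ is within $3\alpha$ of the fixed point, and so
$$\|\mu V_w-w\|\le5\alpha. \tag{2}$$
By Hoeffding's inequality, $\tilde O(d/\alpha^2)$ samples achieve this with probability $2/3$. The agent keeps only $w$ and $d$ rounded running sums, which take $O(d\log(d/\alpha))$ bits.

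## 3 The stochastic game framework

### 3.1 Definition of linear stochastic games

**Definition 2** *A turn-based linear game is a linear decision process with two reward functions $r^1,r^2$, in which each state is assigned to one of two players, its mover. The mover chooses the action.*

We define $Q^k_w$ by (1) with $r^k$ in place of $r$. For a pair $\pi$ of stationary strategies, $v^k(s)$ denotes the discounted payoff of player $k$ from state $s$.

**Definition 3** *The pair $\pi$ is a stationary $\epsilon$-equilibrium if, from every initial state, neither player can gain more than $\epsilon$ by changing its own strategy.*

**Lemma 1** *(a) If $\pi$ is a stationary $\epsilon$-equilibrium and $Q^k=Q^k_{\mu v^k}$, then the mover $k$ at any state $s$ has*
$$\max_aQ^k(s,a)-\epsilon\le v^k(s)\le\max_aQ^k(s,a).$$

*(b) Let $V^1,V^2$ be any functions on $S$, and let $Q^k=Q^k_{\mu V^k}$. Suppose that at every state $|V^k(s)-Q^k(s,\pi(s))|\le\alpha$ for both players, and $\max_aQ^k(s,a)\le V^k(s)+\alpha$ for the mover. Then $\pi$ is a stationary $4\alpha$-equilibrium.*

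**Proof.** For (a), the mover may deviate once and then return to $\pi$, and $v^k(s)$ is an average of the $Q^k(s,a)$. For (b), sum the one-step errors with discounting. Player $k$ receives at least $V^k-2\alpha$ under $\pi$, and at most $V^k+2\alpha$ after any deviation. □

### 3.2 Learners with bounded memory

**Definition 4** *A learner with memory $M$, window $W\ge1$ and $T$ samples works as follows. At each time $t\le T$ it chooses an index $j_t$, receives a fresh sample $s_t$ from $\mu_{j_t}$, and rewrites a memory of $M$ bits. Its buffer holds the last $W$ pairs $(j,s)$. Its choices, its memory updates and its final output are arbitrary functions of the time, the memory, the buffer, and a random seed of unlimited length.*

*It $\epsilon$-learns a family of games, which differ only in the $\mu_j$, if in each of them it outputs a stationary $\epsilon$-equilibrium with probability at least $2/3$.*

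Such a learner can simulate any state and action by drawing $j$ from $\phi(s,a)$. Q-learning has $W=1$. We call the memory together with the indices in the buffer the learner's *record*. It has at most $M+W\lceil\log_2d\rceil$ bits.

The next two theorems use standard arguments. They are the benchmarks for our lower bounds. In both, $0<\epsilon\le1/2$.

**Theorem 1** *Turn-based linear games with $r^2=-r^1$ or $r^2=r^1$ can be $\epsilon$-learned with $W=1$, $M=O(d\log(d/\epsilon))$ and $T=\tilde O(d/\epsilon^2)$.*

**Proof.** Run phased Q-learning for player 1. In the zero-sum case, use a minimum in place of the maximum at player 2's states. The map is still a contraction, so (2) holds. By Lemma 1(b), the greedy strategies form a $10\alpha$-equilibrium. □

**Theorem 2** *All turn-based linear games can be $\epsilon$-learned with $M=0$ and $W=T=O(d^2\epsilon^{-2}\log(1/\epsilon))$.*

**Proof.** Take a grid of spacing $\alpha=1/\lceil4/\epsilon\rceil$ in $[-2,2]^{2d}$. For a grid point $z=(z^1,z^2)$, let $a_z(s)$ maximize the mover's function $Q^k_{z^k}(s,\cdot)$. For both players put $V_z^k(s)=Q^k_{z^k}(s,a_z(s))$.

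Draw $O(d\alpha^{-2}\log(1/\alpha))$ samples from each $\mu_j$. With probability at least $2/3$, the empirical means satisfy $\|\hat\mu V^k_z-\mu V^k_z\|\le\alpha$ for all $z$ and $k$.

Let $\lambda_z(w)$ be the weights of multilinear interpolation on the grid. By Brouwer's theorem there is a $w$ with $w^k=\sum_z\lambda_z(w)\hat\mu V_z^k$ for $k=1,2$. Let $\pi(s)$ play $a_z(s)$ with probability $\lambda_z(w)$, and put $V^k=\sum_z\lambda_z(w)V_z^k$. Whenever $\lambda_z(w)>0$ we have $\|\mu V^k-z^k\|\le2\alpha$, so $Q^k_{\mu V^k}$ is within $\alpha$ of $Q^k_{z^k}$. Averaging over $z$ gives the hypotheses of Lemma 1(b). □

## 4 A Lower Bound for Multiagent Q-Learning

We construct games whose equilibria reveal the end of a long hidden line. We then show that a learner with a short window cannot find that end.

### 4.1 Announcement Games

The following game adapts the imitation games of [17, 1]. Fix $n$, and $\delta>0$ with $1/\delta$ an integer. An *announcement* is a point $q\in[-1,1]^n$ whose coordinates are multiples of $\delta$. A *menu* is a function $F$ from announcements to $[-1,1]$. Each coordinate $j\le n$ has a distribution $\nu_j$ on a known finite set of menus.

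There are two kinds of states, each carrying a sign $\sigma=\pm1$.

- At a *gate* $(j,\sigma)$, player 1 chooses $a=\pm1$. The rewards are $r^1=0$ and $r^2=\sigma a$. The next state is $(F,a)$, with $F$ drawn from $\nu_j$.
- At a *menu state* $(F,\sigma)$, player 2 chooses an announcement $q$. The rewards are $r^1=\sigma F(q)$ and $r^2=-\sum_jq_j^2/(4n)$. The next state is the gate $(j,\sigma')$ with probability $(1+\sigma'q_j)/(2n)$.

This is a linear game of dimension $4n$. Its distributions $\mu$ are the $2n$ point masses at the gates and the $2n$ laws of $(F,a)$.

Given stationary strategies, let $\bar a_j$ be the average of player 1's mean actions at $(j,+1)$ and $(j,-1)$. Call an announcement *near* if $\|q-\bar a\|\le4\delta$.

**Lemma 2** *Let $0<\kappa\le1$ and $\epsilon\le\kappa\delta^2/(4n)$. In a stationary $\epsilon$-equilibrium, suppose that a coordinate $j$ and a sign $\omega$ satisfy*
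$$E_{F\sim\nu_j}\Big[\min_{q\text{ near}}\ \omega F(q)\Big]\ge\kappa .$$
*Then $\omega\bar a_j\ge1-\delta$.*

**Proof.** Put $D_i^k=\big(v^k(i,+1)-v^k(i,-1)\big)/2$. Player 1's Q-values at $(i,\sigma)$ do not depend on $\sigma$. Hence $|D^1_i|\le\epsilon/2$ by Lemma 1(a). At every menu state, player 2's Q-value is
$$C-\frac1{4n}\sum_i(q_i-D_i^2)^2, \tag{3}$$
with the same constant $C$. So player 2's values at all menu states lie in an interval of length $\epsilon$. From the rewards at the gates it follows that $|D_i^2-\bar a_i|\le\epsilon/4$.

If $q$ is not near, some $q_i$ is more than $3\delta$ from $D_i^2$, while some available value is within $\delta$ of it. By (3), such a $q$ loses at least $2\delta^2/n$. At each menu state, these announcements therefore have total probability at most $\epsilon n/(2\delta^2)\le\kappa/8$.

Since $|D_i^1|\le\epsilon/2$, the value $v^1(F,\sigma)$ is within $\epsilon/4$ of $C'+\sigma E_qF(q)$, where $C'$ is another constant. At either gate $(j,\sigma)$, the advantage of action $\omega$ over $-\omega$ is thus
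$$\tfrac12E_F\big[v^1(F,\omega)-v^1(F,-\omega)\big]\ \ge\ \kappa-\frac\kappa4-\frac\epsilon4\ \ge\ \frac\kappa2 .$$
Hence $-\omega$ has probability at most $2\epsilon/\kappa\le\delta/2$ at both gates. □

### 4.2 Description of the Hidden Line

**Definition 5** *A line consists of a set $U\subseteq\{\pm1\}^b$, a known origin $o\in U$, and a permutation $f$ of $U$. Its end is $u^*=f^{-1}(o)$.*

*A system of $m$ lookups with margin $\kappa$ consists of random functions $\psi_1,\dots,\psi_m:\{\pm1\}^b\to[-1,1]$, drawn from known finite sets, with $|E\psi_i(u)|\ge\kappa$ for all $i$ and $u$. The signs of the $E\psi_i(u)$ are the answers at $u$. From $u$ and these answers, a known rule must decide whether $u\in U$. If so, it must give $f(u)$, and also $f^{-1}(u)$ unless $u=o$.*

We turn a line into a direction field, following the idea of Hirsch, Papadimitriou and Vavasis [9]. The version below suits our games, and we verify it in full.

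Write a point of $[-5,5]^{2+2b}$ as $P=(\zeta,X)$, where $\zeta$ is a complex number and $X=(x,y)\in\mathbb R^b\times\mathbb R^b$. Let $\langle t\rangle$ denote $t$ clipped to $[0,1]$. On the square of values of $\zeta$, define
$$g_0(\zeta)=4\mathrm i-\zeta,\qquad g_1(\zeta)=g_0(\zeta)\exp\big(2\pi\mathrm i\,\langle|\zeta|-2\rangle\big).$$
These fields differ only where $2<|\zeta|<3$.

Let $D$ be the closed upper half of the square with the disk $|\zeta|<2$ removed. On the boundary of $D$, let $g_2$ equal $g_1$ on the segment $[-5,-2]$ and $g_0$ elsewhere. Along this boundary, $g_0$ has winding number $1$ and the exponential factor contributes $-1$. Hence $g_2$ extends to a continuous field on $D$ without zeros. Fix such an extension, and set $g_2=g_0$ on the removed half disk.

For each $\zeta$ we mark some points of $\mathbb R^{2b}$ and attach a field to each. Put $\xi=\operatorname{Re}\zeta$.

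- If $\operatorname{Im}\zeta\ge0$, mark $(u,u)$ for each $u\in U$. Its field is $g_2$ if $u=o$, and $g_1$ otherwise.
- If $\operatorname{Im}\zeta<0$, mark
$$Z_u(\xi)=\big(u+\langle\xi\rangle(f(u)-u),\ \ u+\langle\xi+1\rangle(f(u)-u)\big)$$
for each $u\in U$, omitting $u=u^*$ when $\xi\ge0$. Its field is $g_1$.

One turn of $\zeta$ around the annulus carries $(u,u)$ to $(f(u),f(u))$. Distinct marked points at the same $\zeta$ are at distance 2.

Define the field $\Phi(P)=(G,H)\in\mathbb C\times\mathbb R^{2b}$ as follows.

- If $\|X-Z\|<1/4$ for a marked point $Z$, then $G$ is the field of $Z$ at $\zeta$. Otherwise $G=g_0(\zeta)$.
- If $|\zeta-4\mathrm i|<1/2$, then $H=(o,o)-X$. Elsewhere $H=Z-X$ if $\|X-Z\|<1/2$ for a marked point $Z$, and $H=0$ if there is no such point.

**Lemma 3** *There is an absolute constant $\rho\in(0,1/100]$ with the following property. If $\|x-u^*\|\ge1/2$, then there are a real coordinate $j$ and a sign $\omega$ such that $\omega P_j\le5-\rho$, and $\omega\Phi_j(P')>0$ for every $P'$ in the cube with $\|P'-P\|\le\rho$.*

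**Proof.** Choose $\eta\in(0,1/100]$ with $|g_2|\ge10\eta$ everywhere. Choose $\rho\le1/100$ so that each of $g_0,g_1,g_2$ varies by at most $\eta$ on sets of Euclidean diameter $3\rho$. Let $\mathcal N$ be the set of points $P'$ in the statement. We first find a coordinate of $\Phi$ with constant nonzero sign on $\mathcal N$.

Case 1: $|G(P')-g_0(\zeta')|\le2\eta$ for all $P'\in\mathcal N$.

Then $G$ stays within $3\eta$ of $g_0(\zeta)$. If $|\zeta-4\mathrm i|\ge5\eta$, a coordinate of $g_0(\zeta)$ exceeds $3\eta$ in absolute value, and we take it. Otherwise $|G(P)|<7\eta$, so $G(P)\ne g_2(\zeta)$ and $\|X-(o,o)\|\ge1/4$. Since $H(P')=(o,o)-X'$ throughout $\mathcal N$, a coordinate of $H$ serves.

Case 2: $|G(P')-g_0(\zeta')|>2\eta$ for some $P'\in\mathcal N$.

Then $\|X'-Z'\|<1/4$ for a marked point $Z'$. Moreover $|\zeta'|>2$ and $|G(P')|\ge10\eta$. Take any $P''\in\mathcal N$, and follow this marked point along the segment from $\zeta'$ to $\zeta''$.

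The segment can meet the real axis only where $|\xi|>1$. On the negative axis, $(u,u)$ continues as $Z_u$, and the fields agree. On the positive axis, $(u,u)$ continues as $Z_{f^{-1}(u)}$ with the same field, unless $u=o$. So the marked point can disappear in only two ways:

- It is $(o,o)$ and reaches the positive real axis. There $g_2=g_0$, which contradicts the hypothesis of Case 2.
- It is $Z_{u^*}$ and $\xi$ reaches 0. Then $\|x-u^*\|<1/4+\rho$, which contradicts the hypothesis of the lemma.

Hence it continues to a marked point $Z''$ with $\|Z''-Z'\|\le4\rho$, whose field at $\zeta''$ is within $2\eta$ of $G(P')$. In particular, $Z''-X''$ is within $6\rho<1/8$ of $Z'-X'$.

If $\|Z'-X'\|\le1/8$, then $G(P'')$ is the field of $Z''$ for every $P''$, and a coordinate of $G$ serves. If $\|Z'-X'\|>1/8$, then $H(P'')=Z''-X''$ for every $P''$, and a coordinate of $H$ serves. This formula for $H$ also holds when $|\zeta''-4\mathrm i|<1/2$, since then $g_1(\zeta')=g_0(\zeta')$ forces $Z'=Z''=(o,o)$.

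It remains to bound $\omega P_j$. For a coordinate of $H$, the inequality $\omega\Phi_j(P)>0$ gives $\omega P_j<1$. For a coordinate of $G$, note that on the sides of the square all three fields equal $g_0$, whose inward component is at least 1. So $\omega P_j>5-\rho$ would give $\omega\Phi_j(P)\le-1+\eta<0$. □

**Lemma 4** *There is an absolute constant $c_0>0$ such that every line with $m$ lookups of margin $\kappa$ yields a turn-based linear game of dimension $d'=8(1+b+m)$ with these properties:*

1. *The states, actions, rewards and features depend only on the known data.*
2. *Each $\mu_j$ is a known point mass or delivers one draw of one lookup.*
3. *For $\epsilon\le c_0\kappa/d'$, a fixed rule recovers $u^*$ from any stationary $\epsilon$-equilibrium.*

**Proof.** We first describe how to evaluate $\Phi$. If $\operatorname{Im}\zeta\ge0$ or $\xi<0$, a marked point closer than $1/2$ to $X$ must have first half $\operatorname{sgn}x$. There is none unless all $|x_i|>1/2$, and only in that event do we consult the answers at $\operatorname{sgn}x$. In the remaining quadrant we do the same with $y$.

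Take an announcement game with $n=2+2b+2m$ and $\delta=1/\lceil20/\rho\rceil$, and put $c_0=\delta^2$. The first $2+2b$ coordinates of an announcement, multiplied by 5, give a point $(\zeta,x,y)$. The signs of the other $2m$ coordinates are the claimed answers at $\operatorname{sgn}x$ and $\operatorname{sgn}y$.

The menus of the answer coordinates are the random functions $\psi_i(\operatorname{sgn}x)$ and $\psi_i(\operatorname{sgn}y)$. The menu of a position coordinate $j$ is deterministic. It is the sign of $\Phi_j(\zeta,x,y)$, evaluated with the claimed answers. Here $\operatorname{sgn}0=1$. Properties 1 and 2 follow.

Consider an $\epsilon$-equilibrium. Suppose that all $x$-coordinates of $\bar a$ exceed $4\delta$ in absolute value. Then all near announcements have the same $\operatorname{sgn}x$, and by Lemma 2 they all claim the true answers there. Otherwise, every near announcement has some $|x_i|\le40\delta<1/2$, and those answers are not consulted. The same holds for $y$. So the position menus give the true signs of $\Phi$ at all near announcements.

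Let $P=(\zeta,x,y)$ be the point given by $\bar a$. Near announcements give points within $20\delta\le\rho$ of $P$. If $\|x-u^*\|\ge1/2$, take $j$ and $\omega$ from Lemma 3. Lemma 2 gives $\omega P_j\ge5-5\delta>5-\rho$, a contradiction. Hence $\|x-u^*\|<1/2$ and $u^*=\operatorname{sgn}x$. □

We call the result of applying this rule to a learner's output its *estimate*.

### 4.3 Proof of the Lower Bound

We can now prove our first main theorem. The information inequality in the proof is the one Shamir [20] uses to hide a biased coordinate.

**Theorem 3** *There is a constant $c>0$ such that the following holds for all large $d$ and all $1\le W\le2^{cd}$. Let $\epsilon=c/\sqrt{d^3W}$. There is a family of turn-based linear games of dimension at most $d$ such that every learner that $\epsilon$-learns it with window $W$ and memory $M\le2^{cd}$ uses more than $2^{cd}$ samples.*

**Proof.** Let $b=\lfloor(d-8)/24\rfloor$ and $U=\{\pm1\}^b$, and let $f$ be a uniformly random permutation. Form the table $\tau$ with rows $\tau(u)=(f(u),f^{-1}(u))$, except that the second half of row $o$ is replaced by $o$. Put $\kappa=1/(4\sqrt{bW})$. For $i\le2b$ and $u\in U$, let the $\psi_i(u)$ be independent signs with means $\kappa\tau_i(u)$.

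For small $c$, Lemma 4 applies. So a successful learner's estimate equals $u^*$ with probability at least $2/3$. We may suppose that the whole array $\psi$ is drawn afresh at each time, and that the learner is shown the part it asks for.

*Cutting the line.* For $u\ne u^*$, let $I_u$ be the set of positions in the first half of row $u$ and the second half of row $f(u)$. These sets are disjoint. Let $\tau^u$ be the table obtained by replacing both of these halves by $o$.

Exchanging the values of $f$ at $u$ and $u^*$ gives a permutation $f'$ with end $u$. Cutting $f'$ at $u^*$ gives the same table $\tau^u$. The map $(f,u)\mapsto(f',u^*)$ is an involution. Therefore, if $f$ and $u\ne u^*$ are uniform and the samples come from $\tau^u$, the estimate equals $u^*$ with probability at most $1/2$.

*A random cut goes unnoticed.* Fix $f$ and the learner's seed, and divide time into blocks of length $W$. In hybrid $i$, the first $i$ blocks are drawn from $\tau$ and the rest from $\tau^u$. We compare hybrids $i-1$ and $i$.

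Let $X_u$ be the draws of block $i$ at the positions $I_u$, and let $R$ be all the draws of block $i+1$. Let $Y$ be the record at the end of block $i+1$, or the estimate if the run has ended by then. It has at most $K=M+W\lceil\log_2d\rceil+b$ bits. The estimate is a function of $Y$, $R$ and the later blocks. So it suffices to compare the laws of $(Y,R)$.

When all blocks come from $\tau$, the variables $X_u$ and $R$ are mutually independent. The mutual informations $\iota_u=I(X_u;Y,R)$ then satisfy
$$\sum_u\iota_u\ \le\ I\big((X_u)_u;Y\mid R\big)\ \le\ K. \tag{4}$$

Let $\mathsf P$ be the law of $(X_u,Y,R)$ in this case, and let $\mathsf P'$ be the product of the laws of $X_u$ and $(Y,R)$. Let $L(X_u)$ and $L'(R)$ be the likelihood ratios of $\tau^u$ to $\tau$ in the two blocks. Each has second moment at most
$$\Big(1+\frac{4\kappa^2}{1-\kappa^2}\Big)^{2bW}\le2,$$
and they are independent under both $\mathsf P$ and $\mathsf P'$.

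The laws of $(Y,R)$ in hybrids $i-1$ and $i$ are marginals of $LL'\mathsf P$ and $LL'\mathsf P'$, respectively. By the inequalities of Cauchy–Schwarz and Pinsker, their total variation distance is at most
$$\tfrac12\int LL'\,|d\mathsf P-d\mathsf P'|\ \le\ \tfrac12\sqrt8\,(2\iota_u)^{1/4}\ \le\ 2\iota_u^{1/4}.$$
Average over $u$ using (4) and concavity, and sum over the at most $T$ blocks. Averaging also over $f$ and the seed gives
$$\frac23-\frac12\ \le\ 2T\Big(\frac K{2^b-1}\Big)^{1/4}.$$
For small $c$ and large $d$, this fails when $T,M,W\le2^{cd}$. □

Three remarks are in order. First, the bound also applies to learning Nash Q-values. In an exact equilibrium, (3) shows that player 2's Q-values for plus and minus the $j$th unit vector differ by $\bar a_j/n$. So Q-values accurate to within $1/(5d)$ reveal $u^*$.

Second, only one player moves at each state. The bound therefore covers stationary correlated and coarse correlated equilibria.

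Third, player 2 can be split into $n$ agents with a common reward, each announcing one coordinate. Since (3) is a sum over coordinates, Lemma 2 still holds with $\epsilon/n$ in place of $\epsilon$. This gives games with $O(d)$ agents and a bounded number of actions each, the setting for which Hu and Wellman wanted a compact representation.

## 5 An Example of Polynomial Size

A state in Theorem 3 takes exponentially many bits to write down. So the learner of Theorem 2 uses few samples there, but much storage. We now give games in which both its samples and its storage are polynomial.

Such a game can hide only polynomially many facts. We arrange that each fact can be read only by a learner who holds certain others, so that a forgetful learner must derive the same facts again and again. The construction combines the time–space tradeoffs of pebbling [18] with the hidden labels of Dwork, Naor and Wee [7].

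### 5.1 The Lock Game

Let $\ell=\lfloor c_1\sqrt d\rfloor$, where $c_1$ is a small constant, and let $d\le N\le2^{c\sqrt d}$. Let $K$ be the least power of two that is at least $N+N\lceil\log_2d\rceil$. For small $c$ and large $d$ we have $20\ell\le K\le2^{\ell/10}$.

Take layers $0,\dots,\ell$ of $16K$ nodes each. Give each node above layer 0 at most 20 *inputs* in the layer below, so that
$$\text{any }K\text{ nodes of one layer have at least }5K\text{ inputs in all.} \tag{5}$$
This is possible, since 20 random choices per node violate (5) in a given layer with probability at most $2^{32K}(5/16)^{20K}<1$. Above layer $\ell$, add a complete binary tree whose leaves are that layer. The inputs of a tree node are its two children. The graph has one *root* and depth at most $2\ell$. It is known to the learner.

Each node $v$ has an independent, uniformly random, secret *key* $\theta_v\in\{\pm1\}^\ell$. It also has $\ell+1$ *locks*:

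- Its *check lock* has address $(v,0,\theta_v)$ and is always on.
- For $1\le i\le\ell$, its $i$th *bit lock* has address $(v,i,\text{keys of the inputs of }v)$. It is on when the $i$th bit of $\theta_v$ is $+1$.

There are $\Lambda=O(K\ell^2)$ locks, with distinct addresses. We pad addresses to $21\ell$ bits and regard them as elements of the field with $2^{21\ell}$ elements.

A polynomial of degree less than $K$ over this field, followed by a fixed nontrivial additive character, gives a function $h$ from addresses to $\{\pm1\}$. For a uniformly random polynomial, the values of $h$ are $K$-wise independent uniform signs.

The environment draws $h$ as follows. With probability $1-1/(2N)$ the draw is *idle*, and the polynomial is uniform. Otherwise it is *active*, and a lock is chosen uniformly. If that lock is on and has address $\alpha$, the polynomial is uniform subject to $h(\alpha)=1$. If it is off, the polynomial is uniform. Put $\lambda=1/(2N\Lambda)$. By pairwise independence,
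$$Eh(\alpha)=\begin{cases}\lambda&\text{if }\alpha\text{ is the address of a lock that is on,}\\0&\text{otherwise.}\end{cases} \tag{6}$$

### 5.2 Stationary Equilibria of the Lock Game

We turn the graph into a line by reversible pebbling [2], as Bitansky, Paneth and Rosen [3] do in a cryptographic setting.

To *toggle* a node, toggle each of its inputs, then place or remove a pebble on the node itself, then toggle each input again. Toggling the root of the empty graph gives pebble sets $C_0=\emptyset,C_1,\dots,C_R=\{\text{root}\}$. Consecutive sets differ in one node, and all inputs of that node belong to both. By induction on depth, $R\le41^{2\ell}$ and $|C_i|\le40\ell+1$.

Let $u_i$ be the string consisting of $i$ and the keys of $C_i$, padded to a common length $b=O(\ell^2)$. Put $U=\{u_0,\dots,u_R\}$, $o=u_0$, $f(u_i)=u_{i+1}$ and $f(u_R)=o$. The end of this line contains the root's key.

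Consider a string that claims to be $u_i$. Its keys can be tested at the addresses of their check locks. If they are correct, any further key needed for $u_{i+1}$ or $u_{i-1}$ can be read from bit locks whose addresses the string supplies. Altogether this involves $m=O(\ell)$ addresses $\alpha_j(u)$, each a known function of the string. Unneeded addresses are set arbitrarily. By (6), the functions
$$\psi_j(u)=\tfrac12\big(h(\alpha_j(u))-\lambda/2\big)$$
form a system of lookups with margin $\lambda/4$.

The *lock game* is the game that Lemma 4 builds from this system. Its dimension is $O(\ell^2)$, which is at most $d$ for small $c_1$. A menu state is described by a polynomial, a coordinate and a sign, which take $O(K\ell)=O(Nd)$ bits. Since $\lambda=\Omega(1/(N^2d\log d))$, we obtain the following.

**Lemma 5** *For small $c$ and $\epsilon=c/(N^2d^3)$, a fixed rule recovers the root's key from any stationary $\epsilon$-equilibrium of the lock game.*

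### 5.3 Learning from Samples

The next lemma says that a short summary of a few draws can react to only a limited list of addresses. Its selection argument is the one behind Chang's lemma [5].

**Lemma 6** *Let $h_1,\dots,h_J$ come from independent uniform polynomials, and let $Y$ be a function of these polynomials with at most $2^K$ values. Call a set of pairs $(i,\alpha)$ with distinct $i$ a pattern. Conditioning on a pattern means conditioning on $h_i(\alpha)=1$ for all its pairs.*

*For each $\gamma>0$ there is a list $\mathcal L$ of at most $4JK/\gamma^2$ pairs with the following property. For every pattern $B$, the laws of $Y$ conditioned on $B$ and on $B\cap\mathcal L$ are within $2^J\gamma$ in total variation.*

**Proof.** For a pattern $B$, put $\chi_B=\prod_{(i,\alpha)\in B}h_i(\alpha)$. Call a nonempty pattern *heavy* if $E\big|E[\chi_B\mid Y]\big|>\gamma$, and let $\mathcal L$ be the union of the heavy patterns.

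Conditioning on $B$ has density $\sum_{B'\subseteq B}\chi_{B'}$. Replacing $B$ by $B\cap\mathcal L$ removes at most $2^J$ terms, none of them heavy. This proves the bound on total variation.

Choose heavy patterns $B_1,\dots,B_p$ with union $\mathcal L$, each containing a pair that is in none of the earlier ones. A nonempty product of at most $K$ distinct $\chi_{B_i}$ evaluates each function at no more than $K$ addresses. Some pair occurs in it exactly once, so it has mean zero. Thus the $\chi_{B_i}$ are $K$-wise independent uniform signs. Since $K$ is even, any signed sum of them has $K$th moment at most $(Kp)^{K/2}$.

Let $\sigma_i(y)$ be the sign of $E[\chi_{B_i}\mid Y=y]$. Then
$$\gamma p\le E\sum_i\sigma_i(Y)\chi_{B_i}\le\Big(\sum_yE\Big(\sum_i\sigma_i(y)\chi_{B_i}\Big)^K\Big)^{1/K}\le2\sqrt{Kp}.$$
Hence $|\mathcal L|\le Jp\le4JK/\gamma^2$. □

We now prove our second main theorem.

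**Theorem 4** *There is a constant $c>0$ such that the following holds for all large $d$ and all $d\le N\le2^{c\sqrt d}$. Let $\epsilon=c/(N^2d^3)$. There is a family of turn-based linear games of dimension at most $d$, with states of $O(Nd)$ bits and actions of $O(d)$ bits, such that:*

1. *It can be $\epsilon$-learned with a number of samples, and a total number of stored bits, polynomial in $N$.*
2. *Every learner that $\epsilon$-learns it with $M\le N$ and $W\le N$ uses more than $2^{c\sqrt d}$ samples.*

**Proof.** Take the lock games. Part 1 follows from Theorem 2.

For part 2, we may assume $M=W=N$. Suppose that $T\le2^{\ell/40}$, and put $J=\lceil\ell/20\rceil$ and $\gamma=2^{-\ell/10}$. We show that the learner's estimate of the root's key is correct with probability $o(1)$, where the probability includes the choice of keys. By Lemma 5, this proves the theorem.

*Step 1: dividing the run into stages.* We may suppose that one polynomial is drawn at each time, whichever index the learner chooses. Fix the learner's seed, the active times, the locks chosen at those times, and the idle polynomials. All of these are independent of the keys.

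Put consecutive active times in the same *cluster* when they differ by at most $N$. An active time is followed by another within $N$ steps with probability at most $1/2$. So, except with probability $T2^{-J}=o(1)$, every cluster has at most $J$ members. Assume that this holds.

A *stage* begins with a cluster and lasts until the next cluster begins or the run ends. Its *outcome* is the record at its end or, for the last stage, the estimate. Between stages the buffer holds only idle draws, and so it is determined by the record. The outcome of a stage is therefore a function of its initial record and the polynomials of its cluster. It has at most $2^K$ values. Lemma 6 gives a list for each stage and each initial record. These lists do not depend on the keys.

*Step 2: ignoring unlisted addresses.* Call an active time a *hit* if its position in the cluster, paired with the address of its lock, belongs to the current list. Modify the process so that a polynomial is conditioned only at a hit whose lock is on. By Lemma 6, this changes the probability of success by at most $T2^J\gamma=o(1)$.

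For each stage, initial record and pattern, draw in advance an outcome from the corresponding conditional law. These draws are independent of the keys, and we fix them too. The run is now a deterministic function of the keys. A stage depends on them only through the addresses of its hits and whether those locks are on.

Append one more stage, with a single active time whose lock is the root's check lock. Its list contains only the address formed from the estimate. If the estimate is correct, this stage has a hit.

*Step 3: few keys are guessed.* A hit on the check lock of $v$ *names* $v$. A hit on a bit lock of $v$ *opens* $v$ and *names* the inputs of $v$. Start the process at any fixed stage, from any fixed value of the preceding outcome. A node is *guessed* if some stage names it and no earlier stage of this run has named or opened it. We claim that
$$\Pr[\text{at least }i\text{ nodes are guessed}]\le2^{-i\ell/2}. \tag{7}$$

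For each of the first $i$ guessed nodes, write down the stage that guesses it and the position in that stage's list of a hit that names it. Call this the *hint*. For large $\ell$, the number of possible hints is at most
$$\big((T+1)\cdot4JK/\gamma^2\big)^i\le2^{i\ell/2}.$$

Given a hint, a predictor replays the run. It is allowed to read keys, and it keeps those of all nodes named or opened so far. In each stage it does the following.

1. It takes the hinted addresses from the list, and predicts the keys in them that it does not yet hold.
2. It tests each lock of the stage whose address it can now form, and treats the other locks as not hit.
3. It reads the keys of the opened nodes and computes the outcome.

With the true hint, the replay is exact up to the last hinted stage. The predictor then correctly predicts at least $i$ keys that it has not read. For a fixed hint, this has probability at most $2^{-i\ell}$, because the keys are independent and uniform. A union bound over hints proves (7).

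Apply (7) with $i=1$ to the actual start. Apply it with $i=K$ to each of the at most $(T+1)2^K$ possible starts. With probability $1-o(1)$, both of the following hold:

(a) No node is guessed in the whole run.

(b) From every start, fewer than $K$ nodes are guessed.

*Step 4: the run is too short.* Suppose that (a) and (b) hold and that the estimate is correct. Then the root is named. By (a), every named node has been opened, and so its inputs are named. Descending the tree, we see that all $16K$ nodes of layer $\ell$ are named.

We show by induction on $i$ that an interval of stages that names at least $2K$ distinct nodes of layer $i$ contains at least $2^i$ stages. This is clear for $i=0$.

Let $i\ge1$. Apply (b) to the start of the interval. At least $K$ of the named nodes must be opened within the interval. By (5), the interval names at least $5K$ nodes of layer $i-1$. Cut it after the first stage by which $2K$ of these have been named. One stage names at most $20J\le K$ nodes, so the first part names fewer than $3K$ of them. The second part therefore names at least $2K$. By induction, each part contains at least $2^{i-1}$ stages.

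Taking $i=\ell$ gives $T+1\ge2^\ell$, a contradiction. Hence the estimate is correct with probability $o(1)$. □

## 6 Discussions on Online Learning and Memory

The lower bounds also apply to agents who learn by playing along a single trajectory. In our games, gates and menu states alternate. An action at a gate selects one of the $\mu_j$, and the transition from a menu state is known. Agents who pool $M$ bits of memory and their last $W$ transitions can therefore be simulated by a learner with window $W+1$ and memory $M+O(Wd)$. The extra memory holds the recent gates and actions.

Stationarity is essential. In a general-sum turn-based game, the agents can run $O(\log(1/\epsilon))$ phases of Q-learning, keep the parameters of each phase, and play the corresponding greedy strategies in reverse order. This is backward induction, and it gives a nonstationary $\epsilon$-equilibrium from every initial state without replay.

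The results have two limits. They concern compact representations of games with many joint actions, and do not apply to a learner that can afford the full Q-table. Also, in both constructions the buffer can hold many complete states, but the permanent memory is smaller than one state. So the proofs do not cover a learner that keeps a few chosen states indefinitely. We do not know whether an exponential bound holds for such learners.

## 7 Summary

We study whether stationary Nash equilibria can be learned as Q-learning learns values, by updating a compact set of parameters and discarding experience. In turn-based linear games, this is efficient when the players' interests are opposite or identical. With general rewards, a buffer of about $\epsilon^{-2}$ samples is both necessary and sufficient, up to factors polynomial in the dimension. Below that size, every learner needs exponentially many samples or exponential memory. An exponential gap in samples remains in games where storing all the necessary experience takes only polynomial space.

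## References

[1] Yakov Babichenko. Query complexity of approximate Nash equilibria. *Journal of the ACM*, 63(4), 2016.

[2] Charles H. Bennett. Time/space trade-offs for reversible computation. *SIAM Journal on Computing*, 18(4):766–776, 1989.

[3] Nir Bitansky, Omer Paneth, and Alon Rosen. On the cryptographic hardness of finding a Nash equilibrium. In *Symposium on Foundations of Computer Science*, 2015.

[4] Michael Bowling. Convergence problems of general-sum multiagent reinforcement learning. In *International Conference on Machine Learning*, 2000.

[5] Mei-Chu Chang. A polynomial bound in Freiman's theorem. *Duke Mathematical Journal*, 113(3):399–419, 2002.

[6] Constantinos Daskalakis, Noah Golowich, and Kaiqing Zhang. The complexity of Markov equilibrium in stochastic games. arXiv:2204.03991, 2022.

[7] Cynthia Dwork, Moni Naor, and Hoeteck Wee. Pebbling and proofs of work. In *Advances in Cryptology (CRYPTO)*, 2005.

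[8] Gabriele Farina, Andreas Kontogiannis, Ioannis Panageas, and Vasilis Pollatos. The complexity of computing coarse correlated equilibria in Markov games with a single controller. arXiv:2607.10897, 2026.

[9] Michael D. Hirsch, Christos H. Papadimitriou, and Stephen A. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *Journal of Complexity*, 5(4):379–416, 1989.

[10] Junling Hu and Michael P. Wellman. Multiagent reinforcement learning in stochastic games. Manuscript, University of Michigan.

[11] Zeyu Jia, Lin F. Yang, and Mengdi Wang. Feature-based Q-learning for two-player stochastic games. arXiv:1906.00423, 2019.

[12] Yujia Jin, Vidya Muthukumar, and Aaron Sidford. The complexity of infinite-horizon general-sum stochastic games. arXiv:2204.04186, 2022.

[13] Michael Kearns and Satinder Singh. Finite-sample convergence rates for Q-learning and indirect algorithms. In *Advances in Neural Information Processing Systems 11*, 1999.

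[14] Na Li, Yuchen Jiao, Hangguan Shan, and Shefeng Yan. Provable memory efficient self-play algorithm for model-free reinforcement learning. arXiv:2512.00351, 2025.

[15] Long-Ji Lin. Self-improving reactive agents based on reinforcement learning, planning and teaching. *Machine Learning*, 8:293–321, 1992.

[16] Michael L. Littman. Friend-or-foe Q-learning in general-sum games. In *International Conference on Machine Learning*, 2001.

[17] Andrew McLennan and Rabee Tourky. From imitation games to Kakutani. Manuscript, 2005.

[18] Wolfgang J. Paul and Robert E. Tarjan. Time-space trade-offs in a pebble game. *Acta Informatica*, 10:111–115, 1978.

[19] Ran Raz. Fast learning requires good memory: A time-space lower bound for parity learning. In *Symposium on Foundations of Computer Science*, 2016.

[20] Ohad Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. In *Advances in Neural Information Processing Systems 27*, 2014.

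[21] Satinder Singh, Tommi Jaakkola, and Michael I. Jordan. Reinforcement learning with soft state aggregation. In *Advances in Neural Information Processing Systems 7*, 1995.

[22] Ziang Song, Song Mei, and Yu Bai. When can we learn general-sum Markov games with a large number of players sample-efficiently? arXiv:2110.04184, 2021.

[23] Jacob Steinhardt, Gregory Valiant, and Stefan Wager. Memory, communication, and statistical queries. In *Conference on Learning Theory*, 2016.

[24] Alexander L. Strehl, Lihong Li, Eric Wiewiora, John Langford, and Michael L. Littman. PAC model-free reinforcement learning. In *International Conference on Machine Learning*, 2006.

[25] Wen Sun, Nan Jiang, Akshay Krishnamurthy, Alekh Agarwal, and John Langford. Model-based RL in contextual decision processes: PAC bounds and exponential improvements over model-free approaches. In *Conference on Learning Theory*, 2019.

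[26] Martin Zinkevich, Amy Greenwald, and Michael L. Littman. Cyclic equilibria in Markov games. In *Advances in Neural Information Processing Systems 18*, 2006.
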